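# Policy Selection without Function Approximation: The Horizon Exponent Is Doubly Exponential in Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many logged episodes are needed to evaluate a policy, or to select the best of $P$ policies, when no value function or model is supplied and the finite state space is arbitrarily large. We assume that the behavior policy is known, that it has all-policy concentrability $C>1$, and that the candidates' action probabilities are within a factor $\kappa>1$ of its own, on both sides. Fix $C$, $\kappa$ and a small accuracy $\varepsilon$ outside a countable set. We prove that as the horizon $H$ grows, evaluation takes $\Theta(H^d)$ episodes, where the integer $d$ solves an extremal problem for polynomials in one variable. A linear estimator that uses only returns and importance ratios attains this rate. Selection takes between order $H^d\log P$ and order $H^{d'}\log P$ episodes, where $d'$ is the exponent at accuracy $\varepsilon/2$. Our main result determines the size of these exponents: for fixed $\kappa$, large $C$ and $\varepsilon\le1/4$, both equal $\exp(\exp(\Theta(C)))\log(1/\varepsilon)$. The lower bounds hold for all procedures. They are asymptotic in $H$, with constants that come from Ramsey's theorem.

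**Key words** Reinforcement learning, model selection, off-policy evaluation, concentrability, minimax lower bounds, analytic continuation

## 1 Introduction

An offline reinforcement learning pipeline produces several candidate solutions, and one of them must be chosen from logged data. Farahmand and Szepesvári (2011) treated this as the problem of choosing an action-value function with a small Bellman error, and proved an oracle inequality for it. They closed by asking whether policies can be selected by their performance instead. They noted that a learned simulator could do this, at the price of modeling details of the environment that may be irrelevant.

Most later selectors work with value functions or occupancy ratios, and their guarantees are useful when some candidate or function class is accurate (Xie and Jiang 2021; Lee et al. 2022; Liu et al. 2025; van der Laan et al. 2026). Importance sampling needs no such condition, but its variance is exponential in the horizon (Precup et al. 2000). Without further assumptions this cannot be avoided (Liu et al. 2023). Mixing is one assumption that helps (Hu and Wager 2023).

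The standard assumption in offline learning is *concentrability*: no policy visits a state more than $C$ times as often as the data do (Munos 2003; Chen and Jiang 2019). It is known to be insufficient when the data are independent transitions, even with a realizable function class (Foster et al. 2022). Jia et al. (2024) prove an exponential lower bound for trajectories, with a deterministic target policy and a coefficient that grows with the horizon. These results leave open the cost of comparing *stochastic* policies, such as $\epsilon$-greedy ones, when $C$ stays fixed and the horizon grows.

We determine this cost when the behavior policy is known and the importance ratios lie in $[1/\kappa,\kappa]$. Consider the value of a policy as it moves along the segment from the behavior policy to a candidate. This is a polynomial, and estimating its $j$-th coefficient takes at most order $H^j$ episodes. Our procedure, ExtraSel (Section 4), extrapolates from the first few coefficients. It satisfies an oracle inequality for policy value (Theorem 1), and for evaluation no procedure has a smaller exponent of $H$, except possibly at countably many accuracies (Theorem 2).

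Our main result, Theorem 3, shows that this exponent is doubly exponential in $C$, for fixed $\kappa$ and large $C$. Thus one can select policies without learning any model of the environment, but no procedure can guarantee a sample size of the form $c(C)\,H^{\exp(\mathrm{poly}(C))}$, even at accuracy $1/4$.

Several ingredients have precedents. Tang et al. (2020) and Farias et al. (2022) expand policy values around the behavior policy; the radius of convergence guaranteed by Tang et al. is of order $1/H$. Cortez-Rodriguez et al. (2023) use low-degree importance weights under network interference. The optimality of linear extrapolation is a standard fact of optimal recovery (see Donoho 1994), and our conformal map follows Barvinok (2016). Lemma 5 is an analogue, for unrestricted state spaces, of the weight bound for regular branching programs of Braverman et al. (2014). The lower bound adapts the amplifying formulas of Valiant (1984) and their use in the coin problem (Brody and Verbin 2010; Steinberger 2013). It hides states behind random labels, as do Foster et al. (2022) and Jia et al. (2024), and it symmetrizes by Ramsey's theorem, in the spirit of Alon et al. (2019).

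## 2 Background

### 2.1 Episodic Markov Decision Processes

**Definition 1** *An MDP of horizon $H$ consists of disjoint finite layers of states $\mathcal X_1,\dots,\mathcal X_{H+1}$, a finite action set, a distribution for $X_1$, a kernel that draws $X_{t+1}\in\mathcal X_{t+1}$ given $(X_t,A_t)$, a reward function $r$ from states to $[0,1]$, and a probability vector $(\lambda_1,\dots,\lambda_H)$. The return is $G=\sum_t\lambda_t\,r(X_{t+1})$.*

This covers average, terminal and normalized discounted rewards. A random reward can be recorded in the next state.

A *policy* $\pi$ assigns a distribution $\pi(\cdot|x)$ over actions to each state. Its value is $V(\pi)=\mathbb E^\pi[G]$. We write $\mu^\pi(x)$ for the probability of visiting $x$, and call $\mu^\pi(x,a)=\mu^\pi(x)\pi(a|x)$ the *occupancy measure*. Occupancy measures are exactly the nonnegative solutions of the linear flow equations of the MDP. In particular, an affine combination of occupancy measures that is nonnegative is again one.

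### 2.2 Offline Data

The data are $n$ independent episodes of a behavior policy $\pi_b$. We abbreviate $\mu=\mu^{\pi_b}$. Fix $C>1$ and $\kappa>1$.

**Assumption 1**

1. *The learner knows $\pi_b$, the candidates $\pi_1,\dots,\pi_P$, the weights $\lambda_t$, and $C$ and $\kappa$.*
2. *$\mu^\sigma(x)\le C\mu(x)$ for every policy $\sigma$ and every state $x$.*
3. *$\pi_b(a|x)/\kappa\le\pi_k(a|x)\le\kappa\,\pi_b(a|x)$ for all $k,x,a$.*

Item 2 is implied by the usual concentrability condition on state-action pairs. Item 3 excludes candidates that drop an action used by $\pi_b$. We assume nothing about mixing or about the numbers of states and actions.

## 3 Problem Definition

Let $n_{\rm sel}(H,P,\varepsilon)$ be the least $n$ for which some procedure returns an index $\hat k$ with
$$V(\pi_{\hat k})\ge\max_kV(\pi_k)-\varepsilon$$
with probability at least $2/3$, on every problem of horizon $H$ that satisfies Assumption 1. Define $n_{\rm ev}(H,\varepsilon)$ in the same way for the task of estimating the value of one candidate to within $\varepsilon$. We seek the growth of these quantities in $H$ for fixed $C,\kappa,\varepsilon$.

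## 4 A Selection Algorithm Based on Extrapolation (ExtraSel)

### 4.1 The Idea Behind the Algorithm

For a candidate $\pi$, put $\pi_\theta=\pi_b+\theta(\pi-\pi_b)$ and $\xi_t=\pi(A_t|X_t)/\pi_b(A_t|X_t)-1$. The *response* of the problem is the polynomial
$$f(\theta)=2V(\pi_\theta)-1=\mathbb E^{\pi_b}\Big[(2G-1)\prod_{t=1}^H(1+\theta\xi_t)\Big].$$
Its $j$-th coefficient is
$$f_j=\mathbb E^{\pi_b}\big[(2G-1)\,e_j(\xi_1,\dots,\xi_H)\big],\tag{1}$$
where $e_j$ is the $j$-th elementary symmetric polynomial. Importance sampling estimates $f(1)$ from all the coefficients. We use only $f_0,\dots,f_d$, and the following quantity measures what is lost.

**Definition 2** *Let $\mathcal F$ be the set of responses of all problems that satisfy Assumption 1, over all horizons. Define*
$$E_d=\tfrac12\sup\{f(1):f\in\mathcal F,\ f_0=\dots=f_d=0\},$$
$$d^-(\varepsilon)=\min\{d:E_d\le\varepsilon\},\qquad d^+(\varepsilon)=\min\{d:E_d<\varepsilon\}.$$

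The sequence $(E_d)$ is nonincreasing and depends only on $C$ and $\kappa$. We have $d^-(\varepsilon)=d^+(\varepsilon)$ unless $\varepsilon$ is one of its terms. Lemma 1 below provides numbers $c_0,\dots,c_d$, depending only on $C,\kappa,d$, such that
$$\Big|f(1)-\sum_{j\le d}c_jf_j\Big|\le2E_d\qquad\text{for all }f\in\mathcal F.\tag{2}$$

### 4.2 The ExtraSel Algorithm

**Algorithm 1** ExtraSel$(\pi_1,\dots,\pi_P,\text{data},d,\delta)$

1. Form $g=\lceil8\ln(P/\delta)\rceil$ disjoint groups of $\lfloor n/g\rfloor$ episodes.
2. For each candidate and each episode, compute $Z=(2G-1)\sum_{j\le d}c_je_j(\xi_1,\dots,\xi_H)$.
3. Let $\hat V_k$ be a median of the group averages of $(1+Z)/2$ for candidate $k$.
4. Return $\hat k\in\arg\max_k\hat V_k$.

*Remark 1 (Computational Complexity)* The recursion
$$e_j(\xi_{1:t})=e_j(\xi_{1:t-1})+\xi_t\,e_{j-1}(\xi_{1:t-1})\tag{3}$$
gives running time $O(nPH(d+1))$ once the $c_j$ are known. The optimal $c_j$ are obtained nonconstructively. Remark 2 gives explicit substitutes.

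## 5 Theoretical Analysis

Section 5.1 reduces every problem to one with two actions and state-independent policies. Section 5.2 proves the oracle inequality, Section 5.3 proves the matching lower bound, and Section 5.4 determines the size of the exponent.

### 5.1 A Reduction to Programs

Let $p_0=1/(\kappa+1)$ and $p_1=\kappa/(\kappa+1)$.

**Definition 3** *A* program *of length $N$ is an MDP of horizon $N$ with actions ("bits") in $\{0,1\}$ and an output in $[-1,1]$ that is a function of the last state. Its behavior policy plays $1$ with probability $p_0$, and its target policy does so with probability $p_1$. Its* cost *is the least constant with which Assumption 1.2 holds. Its* output function *$F(a_1,\dots,a_N)$ is the expected output on the given bits.*

Put $x_t=(a_t-p_0)/(p_1-p_0)$ and $x_U=\prod_{t\in U}x_t$, and expand $F=\sum_UF_Ux_U$. With terminal reward $(1+\text{output})/2$, a program of cost at most $C$ satisfies Assumption 1, and its response is $\sum_UF_U\theta^{|U|}$.

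The following operations preserve any bound on the cost:

- negating the output;
- inserting idle steps, which ignore their bits;
- passing the last state through a random map;
- mixing programs, that is, choosing one at random at the start and keeping the choice in the state.

**Lemma 1**

(i) *$\mathcal F$ is the set of responses of programs of cost at most $C$. In particular, it is convex and symmetric.*

(ii) *Let $\alpha=(p_1-p_0)\min(1,C-1)$. For every $U$, some program of cost at most $C$ has output function $\alpha^{|U|}x_U$.*

(iii) *Coefficients satisfying (2) exist.*

*Proof* (i) Given a problem, define the policies
$$k_1=\frac{\kappa\pi-\pi_b}{\kappa-1},\qquad k_0=\frac{\kappa\pi_b-\pi}{\kappa-1}.$$
Then $p_0k_1+(1-p_0)k_0=\pi_b$ and $p_1k_1+(1-p_1)k_0=\pi$. The program draws $t$ with probability $\lambda_t$ and simulates $t$ steps of the MDP, taking an action from $k_a(\cdot|x)$ on reading bit $a$. It then idles and outputs $2r(X_{t+1})-1$. Its response is $f$. Given $t$, each of its policies induces a policy of the MDP, so its cost is at most $C$.

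(ii) Keep a sign, initially $+1$, and output it at the end. At each $t\in U$, multiply it by a fresh random sign of mean $\alpha x_t$. After the first such step, each sign has probability $1/2$ under the behavior policy and at most $C/2$ under any policy.

(iii) The function $\phi(y)=\sup\{f(1):f\in\mathcal F,\ (f_0,\dots,f_d)=y\}$ is concave by (i), and finite near $y=0$ by (ii). Let $c$ be a supergradient at $0$. Then $f(1)\le2E_d+\sum_jc_jf_j$ on $\mathcal F$. Apply this to $f$ and to $-f$. ∎

### 5.2 An Oracle Inequality for Policy Value

**Theorem 1** *Let Assumption 1 hold, let $0<\delta<1$ and $n\ge g$, and put $B=\sum_{j\le d}|c_j|\kappa^j$. With probability at least $1-\delta$,*
$$\max_k|\hat V_k-V(\pi_k)|\le E_d+B\sqrt{2gH^d/n},$$
*and hence*
$$V(\pi_{\hat k})\ge\max_kV(\pi_k)-2E_d-2B\sqrt{2gH^d/n}.$$

*Proof* Fix a candidate. By (1) and (2), the bias of $(1+Z)/2$ is at most $E_d$. The $\xi_t$ are martingale differences bounded by $\kappa$, so (3) and induction give $\mathbb E[e_j^2]\le\binom Hj\kappa^{2j}$. Therefore $\mathbb E[Z^2]\le B^2H^d$.

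Each group has at least $n/(2g)$ episodes. By Chebyshev's inequality, its average of $(1+Z)/2$ is within $B\sqrt{2gH^d/n}$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-g/8}\le\delta/P$. A union bound finishes the proof. ∎

### 5.3 The Exact Exponent

A general procedure can treat different time steps differently, so it can learn more than the sums $f_j=\sum_{|U|=j}F_U$. The next lemma shows that this does not help at long horizons.

**Lemma 2 (Symmetrization)** *Let $d\ge1$ and $0<\varepsilon<E_{d-1}$. There is a program of cost at most $C$ whose response at $1$ exceeds $2\varepsilon$ and whose output function has no monomial of degree less than $d$.*

*Proof* By Lemma 1, there is a program of cost at most $C$ whose response satisfies $f(1)>2\varepsilon$ and $f_j=0$ for $j<d$. Let $N$ be its length and $F$ its output function. For an $N$-element set $S\subset\{1,\dots,M\}$, let $F^S$ be the output function of the program that reads the bits in $S$ and idles elsewhere.

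Fix $\eta>0$. By the minimax theorem, with $\nu$ ranging over distributions on the sets $S$,
$$\min_\nu\sum_{|U|<d}\big|\mathbb E_{S\sim\nu}F^S_U\big|=\max_{\|y\|_\infty\le1}\ \min_S\sum_{|U|<d}y_UF^S_U.\tag{4}$$
Given $y$, color each set $U$ by $y_U$ rounded to a grid of mesh $\eta/\sum_W|F_W|$. Ramsey's theorem states that if $M$ is large enough in terms of $N$, $d$ and the number of colors, then some $N$-element set $S$ has the following property: for each $j<d$, all its $j$-element subsets have the same color, say $\bar y_j$. For this $S$, the sum on the right of (4) is at most $\sum_{j<d}\bar y_jf_j+\eta=\eta$.

So some mixture $\bar F=\mathbb E_\nu F^S$ has $\sum_{|U|<d}|\bar F_U|\le\eta$. Its response is still $f$. By Lemma 1(ii),
$$\frac{\bar F-\sum_{|U|<d}\bar F_Ux_U}{1+\eta\alpha^{-d}}$$
is the output function of a mixture of programs of cost at most $C$. Its response is $f/(1+\eta\alpha^{-d})$. Take $\eta$ small. ∎

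**Theorem 2 (Exact Exponent)** *Fix $C>1$, $\kappa>1$ and $0<\varepsilon<E_0$. There are $H_0,c,c'>0$, depending only on $C,\kappa,\varepsilon$, such that for all $H\ge H_0$ and $P\ge2$,*
$$cH^{d^-(\varepsilon)}\le n_{\rm ev}(H,\varepsilon)\le c'H^{d^+(\varepsilon)},$$
$$cH^{d^-(\varepsilon)}\ln P\le n_{\rm sel}(H,P,\varepsilon)\le c'H^{d^+(\varepsilon/2)}\ln P.$$
*In particular, $n_{\rm ev}(H,\varepsilon)=\Theta(H^{d^+(\varepsilon)})$ whenever $\varepsilon\notin\{E_1,E_2,\dots\}$.*

*Proof* The upper bounds follow from Theorem 1. The exponents are finite by Theorem 3, whose proof does not use the present theorem.

For the lower bounds let $d=d^-(\varepsilon)\ge1$. Take the program of Lemma 2, with length $M$ and output function $F$. For $H\ge M$, run it on a uniformly random $M$-element subset $S$ of the $H$ steps. The output function becomes $\tilde F=\mathbb E_SF^S$. Under the behavior policy the $x_U$ are orthogonal, so $F^S$ and $F^{S'}$ are orthogonal unless $|S\cap S'|\ge d$. Since $|F|\le1$, for independent $S,S'$ we get
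$$\mathbb E^{\pi_b}[\tilde F^2]\le\mathbb P(|S\cap S'|\ge d)\le(M^2/H)^d.\tag{5}$$
Let the only reward be a terminal Bernoulli variable of mean $(1+\text{output})/2$.

*The alternatives.* For evaluation, use this program and its negation. The target's value is above $1/2+\varepsilon$ in one and below $1/2-\varepsilon$ in the other.

For selection, let an action be a vector of $P$ independent bits. They have mean $p_0$ under $\pi_b$, and $\pi_k$ changes the mean of the $k$-th bit to $p_1$. In alternative $k$ the program reads the $k$-th bit of each action. Then $V(\pi_k)>1/2+\varepsilon$, and every other candidate has value $1/2$.

In both tasks a successful procedure identifies the alternative. Set $P=2$ for evaluation.

*Hiding the states.* Pad all layers to a common size $Y$. Replace each layer by $YQ$ labels, partitioned into $Y$ cells of size $Q$, one cell for each original state. On entering a state, the new MDP moves to a uniform label in its cell. Values and concentrability are unchanged.

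Choose the partitions uniformly and independently. With probability at least $1-(H+1)n^2/Q$, no two episodes share a label. Given this event and the underlying episodes, the labels in each layer form a uniform tuple of distinct labels, by symmetry, so they can be simulated. A procedure that succeeds for every partition therefore yields a test that sees only actions and returns, and that is correct with probability at least $2/3-(H+1)n^2/Q$.

*The information bound.* Consider the null law in which the return is a fair coin independent of the actions. Under it, any test has success probability $1/P$, averaged over the alternatives. The $\chi^2$-divergence of one episode's actions and return from the null law is $\mathbb E^{\pi_b}[\tilde F^2]$, and this bounds the Kullback–Leibler divergence. Data processing, convexity and (5) give, on letting $Q\to\infty$,
$$n(M^2/H)^d\ge\mathrm{kl}(2/3,1/P)\ge0.08\ln P,$$
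where kl is the divergence between Bernoulli distributions. ∎

### 5.4 The Size of the Exponent

**Theorem 3 (Main Result)** *For every $\kappa>1$ there are $C_0,a_1,a_2>0$ such that for all $C\ge C_0$ and $0<\varepsilon\le1/4$,*
$$\exp(e^{a_1C})\ln(1/\varepsilon)\le d^-(\varepsilon)\le d^+(\varepsilon)\le\exp(e^{a_2C})\ln(1/\varepsilon).$$
*The upper bound holds for all $C>1$ and $0<\varepsilon<1$.*

The two exponentials have different origins. Responses are uniformly bounded on a complex neighborhood of $[0,1]$, but away from the behavior policy its width is only $w=e^{-\Theta(C)}$. Extrapolating along a channel of width $w$ then takes $e^{\Theta(1/w)}$ coefficients.

*Proof of the upper bound* By Proposition 1 in Appendix A, every $f\in\mathcal F$ satisfies $|f|\le2$ within distance $2\eta$ of $[0,1]$, where $1/\eta=600\kappa C^92^{54\kappa^3C}$. Let
$$\chi(z)=-\eta\ln\big(1-(1-e^{-1/\eta})z\big),\qquad\beta=\frac{1-e^{-1-1/\eta}}{1-e^{-1/\eta}}\ge1+\tfrac12e^{-1/\eta}.$$
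Then $\chi(0)=0$ and $\chi(1)=1$. For $|z|\le\beta$ we have $-\eta\le\operatorname{Re}\chi(z)\le1+\eta$ and $|\operatorname{Im}\chi(z)|\le\pi\eta/2$, so $|f(\chi(z))|\le2$.

If $f_0=\dots=f_d=0$, the Schwarz lemma gives $|f(1)|\le2\beta^{-d-1}$. Since $\ln\beta\ge e^{-1/\eta}/3$, we get $d^+(\varepsilon)\le3e^{1/\eta}\ln(1/\varepsilon)$. ∎

*Proof of the lower bound* Here and in Appendices B and C, responses are written as polynomials in the bit probability $p=p_0+\theta(p_1-p_0)$, and constants in $O(\cdot)$ depend only on $\kappa$. Put
$$s=\frac{p_1-p_0}4,\qquad m=\lceil16e^6/s^2\rceil,\qquad\rho=\frac4m.\tag{6}$$
For a large integer $L$, put
$$K=80(\kappa+1)mL,\qquad w=2^{-\lfloor L/m\rfloor}.\tag{7}$$

*Step 1: an algebra of responses.* For a complex polynomial $h$, let $\|h\|$ be the infimum of $\sum_i|b_i|$ over all finite representations
$$h=\sum_ib_i\prod_jg_{ij},$$
where $b_i\in\mathbb C$ and each $g_{ij}$ is the response of a program of cost at most $K$. This is a submultiplicative norm with $\|1\|=1$, $\|p\|\le1$ and $\|h\|\ge\max_{[0,1]}|h|$. Let $\mathcal B$ be the completion. It is a commutative Banach algebra, and evaluation at $p_1$ extends to a continuous homomorphism on it.

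Suppose $h$ is a real polynomial with $\|h\|<1$. Then $(p-p_0)h$ is the response of a program of cost at most $2K$. To see this, note that the $b_i$ can be taken real, so by mixing it suffices to treat one product. Read a bit $a$ and store a random sign of mean $a-p_0$. Then run the factors in turn, each time multiplying the stored sign by a random sign whose mean is the factor's output. The stored sign is uniform under the behavior policy, so Lemma 6 bounds the cost.

*Step 2: a zero of very high order.* Identify $\mathbb C$ with $\mathbb R^2$, and let
$$\Omega=\big([-2,p_0+s]\times[-2,2]\big)\cup\big([-2,2]\times[-w,w]\big).$$
Proposition 2 in Appendix C shows that $p-\zeta$ has an inverse in $\mathcal B$ of norm $e^{O(L)}$ whenever $p_0+s\le\operatorname{Re}\zeta\le1$ and $|\operatorname{Im}\zeta|\ge w$. For $|\zeta|>1$, the geometric series gives an inverse of norm at most $1/(|\zeta|-1)$. Hence the spectrum of $p$ lies in the interior of $\Omega$. Every point of $\partial\Omega$ not covered by Proposition 2 has $|\zeta|^2\ge1+w^2$, so the resolvent has norm $e^{O(L)}$ on all of $\partial\Omega$.

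The set $\Omega$ is contained in the simply connected domain
$$\Omega'=\big((-3,p_0+2s)\times(-3,3)\big)\cup\big((-3,3)\times(-2w,2w)\big).$$
Let $\psi$ map $\Omega'$ conformally onto the unit disk, with $\psi(p_0)=0$ and $\psi'(p_0)>0$. By symmetry, $\psi$ is real and increasing on the real axis. Koebe's quarter theorem gives
$$\frac{|\psi'(z)|}{1-|\psi(z)|^2}\ge\frac1{4\operatorname{dist}(z,\partial\Omega')}.$$
On $[p_0+2s,p_1]$, which has length $2s$, the distance is at most $2w$. Integrating yields $\operatorname{artanh}\psi(p_1)\ge s/(4w)$, so $\psi(p_1)\ge1-2e^{-s/(2w)}$. Thus
$$\psi(p_1)^N\ge\tfrac12\qquad\text{for }N=\lfloor e^{s/(2w)}/4\rfloor.$$

The holomorphic functional calculus defines the element
$$\psi^N(p)=\frac1{2\pi i}\oint_{\partial\Omega}\psi(\zeta)^N(\zeta-p)^{-1}\,d\zeta$$
of $\mathcal B$. Its norm is $e^{O(L)}$ and its value at $p_1$ is $\psi(p_1)^N$. The calculus is multiplicative, so this element equals $(p-p_0)^N\Psi$ for some $\Psi\in\mathcal B$.

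Approximate $\Psi$ in norm by a polynomial. Take real parts of the coefficients, which does not increase norms, then rescale and apply Step 1. We obtain the response $h$ of a program of cost at most $2K$ with
$$(p-p_0)^N\mid h,\qquad h(p_1)\ge e^{-O(L)}.\tag{8}$$

*Step 3: constant amplitude.* Choose an integer $L'=O(L)$ with $L'\ge2K$ and $L'/m\ge\log_2(1/h(p_1))$. Let $v$ be the coin of Lemma 7 with parameter $L'$. Define
$$q_0=\rho\,\frac{v}{v(p_1)}(1+h),\qquad q_{k+1}=\rho\,\frac{v}{v(p_1)}\Big(\frac{1-q_k}{1-\rho}\Big)^m,$$
and define $\bar q_k$ in the same way with $h$ replaced by $0$.

The constants $2\rho/v(p_1)$ and $\rho(1-\rho)^{-m}/v(p_1)$ are at most $1$, by (6), $v(p_1)\ge s/2$ and $(1-\rho)^m\ge e^{-6}$. To realize $q_0$, run the program for $h$ and convert its output to a sign. If the sign is positive, run $v$ and keep its output with probability $2\rho/v(p_1)$; in all other cases output $0$. This costs at most $2L'$, and $q_0(p_0)\le1/L'$. By Lemma 8, $q_k$ and $\bar q_k$ are coins of cost at most $8L'$ for $k\le L'/m$.

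At $p=p_1$ the recursion is the map $q\mapsto\rho((1-q)/(1-\rho))^m$, which fixes $\rho$. For $|q-\rho|\le\rho/8$ its derivative has modulus at least
$$m\rho\Big(1-\frac2{3m}\Big)^{m-1}\ge4e^{-2/3}>2.$$
We have $\bar q_k(p_1)=\rho$ and $q_0(p_1)-\rho=\rho h(p_1)$. So $|q_k(p_1)-\bar q_k(p_1)|>\rho/8$ for some $k\le L'/m$. For a suitable sign, $\pm(q_k-\bar q_k)/2$ is then a response of cost $O(L)$ that exceeds $\rho/16$ at $p_1$. It is divisible by $h$, because $q_k\equiv\bar q_k$ modulo $h$.

Convert this program's output to a sign and take the majority of an odd number of runs. A number of runs depending only on $\kappa$ gives a response $f$ with $f(p_1)\ge3/4$. The mean of a majority is an odd polynomial in the mean of its inputs, so $(p-p_0)^N$ divides $f$. All stored signs are uniform under the behavior policy. By Lemma 6, $f$ and all its powers $f^j$ have cost at most $AL$, where $A$ depends only on $\kappa$.

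*Step 4: conclusion.* Take $L=\lfloor C/A\rfloor$ and $j=\lfloor\log_2(1/\varepsilon)\rfloor-1\ge\frac13\ln(1/\varepsilon)$. Then $f^j\in\mathcal F$, so $E_{jN-1}\ge\frac12(3/4)^j>\varepsilon$. Hence $d^-(\varepsilon)\ge jN$. By (7), $N\ge3\exp(e^{a_1C})$ for a suitable $a_1>0$ and all large $C$. ∎

*Remark 2 (Explicit Coefficients)* Let $c_j$ be the sum of the Taylor coefficients of $\chi^j$ of order at most $d$. Then $\sum_{j\le d}c_jf_j$ is the degree-$d$ Taylor polynomial of $f\circ\chi$, evaluated at $1$. By Cauchy's estimates, Theorem 1 holds for these coefficients with $E_d$ replaced by $\beta^{-d}/(\beta-1)$. They therefore also achieve an exponent of the order given in Theorem 3.

*Remark 3 (Range of the Lower Bound)* The constants $H_0$ and $1/c$ in Theorem 2 involve hypergraph Ramsey numbers and are enormous. Theorems 2 and 3 determine which exponents are possible in a bound that holds for all horizons. They do not determine the sample complexity at moderate horizons.

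## 6 Conclusion

We studied evaluation and selection without function approximation, under all-policy concentrability and with known importance ratios that are bounded on both sides. For all but countably many small accuracies, the sample complexity of evaluation grows as an integer power of the horizon, and extrapolation from low-degree importance weights attains it. For evaluation and for selection, this power is doubly exponential in the concentrability coefficient.

In this episodic setting, the results answer the closing question of Farahmand and Szepesvári (2011). An oracle inequality for policy value can be had without modeling the environment, and Theorem 3 gives its asymptotic price.

**Future Work**

A) At which horizon does the doubly exponential exponent take effect? A quantitative replacement for Lemma 2 would address this.

B) For selection, the exponent lies between $d^-(\varepsilon)$ and $d^+(\varepsilon/2)$. What is its exact value?

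C) We held $\kappa$ fixed. How does the exponent depend jointly on $C$ and $\kappa$, especially for $\kappa$ near $1$?

## Appendices

Appendix A proves the analyticity used for the upper bound of Theorem 3. Appendix B builds programs of small cost, and Appendix C uses them to bound the resolvent.

## A Sensitivity of Occupancy Measures

We discard states with $\mu(x)=0$ and actions that $\pi_b$ never takes. Policies take a dummy action in the last layer. Inequalities between occupancy measures are meant for state-action pairs.

**Lemma 3 (Maximum Principle)** *Let the policies $\sigma,\tau$ agree outside a set of states $R$, and let $\Lambda\ge1$. If $\mu^\tau\le\Lambda\mu^\sigma$ on $R$, then $\mu^\tau\le\Lambda\mu^\sigma$ everywhere.*

*Proof* The inequality holds for the states of the first layer. If it holds for the states of a layer, it holds for that layer's state-action pairs: on $R$ by hypothesis, and elsewhere because the policies agree. The transition kernel carries it to the next layer. ∎

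**Lemma 4** *Under Assumption 1.2, every policy with $\pi_b/\kappa\le\pi\le\kappa\pi_b$ satisfies $\mu^\pi(x)\ge2^{-6\kappa^3C}\mu(x)$ for all $x$.*

*Proof* Let $R_j=\{x:\mu^\pi(x)<2^{-j}\mu(x)\}$. Starting from $\sigma_0=\pi_b$ and $N_0=1$, we construct policies $\sigma_j$ with
$$\mu^{\sigma_j}=N_j\Big(\mu-\sum_{i<j}\nu_i\Big),\qquad0\le\nu_i\le\frac{2^i}{2\kappa}\mu^\pi.\tag{9}$$
On $R_j$ we have $\mu^\pi\le\kappa2^{-j}\mu$, so (9) gives $\mu^{\sigma_j}\ge N_j\mu/2$ there. If $N_j>2C$, then $R_j$ is empty and we stop.

Otherwise let $\tau$ equal $\pi$ on $R_j$ and $\sigma_j$ elsewhere. On $R_j$ we have $\mu^\tau\le C\kappa\mu\le(2C\kappa/N_j)\mu^{\sigma_j}$. By Lemma 3,
$$\mu^\tau\le(2C\kappa/N_j)\,\mu^{\sigma_j}\le2C\kappa\mu\qquad\text{everywhere.}\tag{10}$$
Outside $R_j$ this gives $\mu^\tau\le2C\kappa^22^j\mu^\pi$. Since $\tau$ and $\pi$ agree on $R_j$, Lemma 3 extends this bound to all states.

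Let $\eta_j=N_j/(4C\kappa^3)\le1/2$. By (10), $(1+\eta_j)\mu^{\sigma_j}-\eta_j\mu^\tau$ is nonnegative, so it is the occupancy measure of a policy $\sigma_{j+1}$. This policy satisfies (9) with $N_{j+1}=(1+\eta_j)N_j$ and $\nu_j=\eta_j\mu^\tau/N_{j+1}\le\mu^\tau/(4C\kappa^3)$.

Finally, $1/N_j-1/N_{j+1}\ge1/(6C\kappa^3)$, so the construction stops at some $j<6C\kappa^3$. ∎

**Lemma 5** *Let $\sigma_0$ be a policy with $\mu^\sigma(x)\le\Gamma\mu^{\sigma_0}(x)$ for all $\sigma$ and $x$. Let $u$ be a real or complex function with $\sum_a\sigma_0(a|x)u(x,a)=0$ for all $x$. For $x\in\mathcal X_t$ define*
$$\varphi_u(x)=\mathbb E^{\sigma_0}\Big[\sum_{i<t}u(X_i,A_i)\,\Big|\,X_t=x\Big].$$
*Then $\max|\varphi_u|\le150\,\Gamma^9\max|u|$.*

*Proof* Multiplying by a unit complex number and taking real parts reduces the claim to real $u$. For a policy $\sigma$, write $D^\sigma(x)=\mu^\sigma(x)/\mu^{\sigma_0}(x)$, and call $\max|\sigma/\sigma_0-1|$ its *deviation*.

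*Claim.* Suppose $\sigma$ has deviation at most $\theta\le1/150$ and $\Lambda=\max D^\sigma\ge5/4$. Then some $\sigma'$ has deviation at most $21\theta$ and $\max D^{\sigma'}\ge\sqrt2\,\Lambda$.

Define $\tau$ layer by layer. It equals $\sigma_0$ on $R=\{x:D^\tau(x)>4\Lambda/5\}$ and $\sigma$ elsewhere. Lemma 3, applied to the complement of $R$, gives $D^\tau\le(1+\theta)4\Lambda/5$. So $\varphi=D^\sigma/D^\tau-1$ satisfies $\Delta:=\max|\varphi|\ge6/25$.

Write $\mu^\sigma(x,a)=\mu^\tau(x,a)(1+\varphi(x)+u'(x,a))$, where $u'=(1+\varphi)(\sigma/\tau-1)$. The function $u'$ vanishes outside $R$ and satisfies $|u'|\le5\theta/4$ on $R$. The function $\varphi$ vanishes on the first layer, and the flow equations give
$$\varphi(x')=\mathbb E^\tau[\varphi(X_t)+u'(X_t,A_t)\mid X_{t+1}=x'].$$
Hence $R$ is nonempty and, by induction over layers, $\Delta\le\max_R|\varphi|+5\theta/4$.

Let $x\in R$ attain this maximum, and put $b=\operatorname{sign}(\varphi(x))\cdot4/(5\Delta)$. Then $|b\varphi|\le4/5$ and $|bu'|\le25\theta/6$. The affine combination $\mu^\tau(1+b\varphi+bu')$ is therefore nonnegative. It is the occupancy measure of
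$$\sigma'=\tau\Big(1+\frac{bu'}{1+b\varphi}\Big),$$
whose deviation is at most $125\theta/6\le21\theta$. Moreover $D^{\sigma'}(x)\ge\frac45\Lambda(\frac95-\frac{25}6\theta)\ge\sqrt2\,\Lambda$. This proves the claim.

Now let $\max|u|\le1$ and $W=\max|\varphi_u|>150$. Changing the sign of $u$ if needed, assume $\max\varphi_u=W$. The function $\mu^{\sigma_0}(1+(\varphi_u+u)/(2W))$ is nonnegative and satisfies the flow equations. Its policy has deviation at most $1/W$ and maximal density $3/2$. Apply the claim $k$ times, where $k$ is least with $21^k/W>1/150$. Then $2^{k/2}\le\Gamma$, so $W<150\cdot21^k\le150\,\Gamma^9$. ∎

**Proposition 1** *Let $\Gamma=C2^{6\kappa^3C}$. Every $f\in\mathcal F$ satisfies $|f|\le2$ at all complex points within distance $1/(300\kappa\Gamma^9)$ of $[0,1]$.*

*Proof* Fix $\theta\in[0,1]$ and let $\sigma_0=\pi_\theta$. By Lemma 4, it satisfies the hypothesis of Lemma 5. Let $y=(\pi-\pi_b)/\sigma_0$, so that $|y|\le\kappa$. For $|z|\le1/(300\kappa\Gamma^9)$, define
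$$1+\varphi(x)=\mathbb E^{\sigma_0}\Big[\prod_{i<t}(1+zy(X_i,A_i))\,\Big|\,X_t=x\Big].$$
By the Markov property, $\varphi=\varphi_u$ for $u=zy(1+\varphi)$. Lemma 5 gives $\max|\varphi|\le(1+\max|\varphi|)/2$, so $|\varphi|\le1$. The result follows from
$$f(\theta+z)=\sum_t\lambda_t\,\mathbb E^{\sigma_0}\big[(1+\varphi(X_{t+1}))(2r(X_{t+1})-1)\big].\qquad∎$$

## B Programs of Small Cost

A *coin* is a program with output in $\{0,1\}$. We identify it with its expected output $q(p)$. The constants $s$ and $m$ are those of (6).

**Lemma 6 (Registers)** *Suppose a program keeps a register and runs programs of cost at most $K$ one after another, changing the register only between runs. If every reachable register value has probability at least $\beta$ under the behavior policy, then its cost is at most $K/\beta$.*

*Proof* A state consists of a register value and a state $y$ of the running program. Let $\mu(y)$ be the behavior probability of $y$ in that program. The combined state has probability at most $K\mu(y)$ under any policy, and at least $\beta\mu(y)$ under the behavior policy. ∎

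**Lemma 7 (Detector)** *For every integer $L\ge2$ there is a coin $v$ of cost at most $L$ that reads at most $\ell=\lceil2L/s\rceil$ bits and satisfies $v(p_0)=1/L$ and $v(p)\ge s/2$ on $[p_0+s,1]$.*

*Proof* Start a walk uniformly on $\{1,\dots,L\}$. On bit $1$, move up with probability $1-p_0$. On bit $0$, move down with probability $p_0$. Suppress moves that leave the range. Stop at an independent uniform time in $\{0,\dots,\ell-1\}$, and output $1$ if the walk is at $L$.

Under the behavior policy the position stays uniform. This gives the cost and the value $v(p_0)$. For general $p$, the expected increment of the unstopped walk is at least $p-p_0$ minus the probability of being at $L$. Summing over $\ell$ steps gives $L\ge\ell(p-p_0-v(p))$. ∎

Nesting programs normally multiplies their costs. The next lemma avoids this by using the detector to make every intermediate output rare under the behavior policy.

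**Lemma 8 (Nesting)** *Let $v$ be as in Lemma 7. Let $q_0$ be a coin of cost at most $K_0$, where $K_0\ge L$, with $q_0(p_0)\le1/L$. For numbers $b_k\in[0,1]$, put*
$$q_{k+1}=b_k\,v\,(1-q_k)^m.$$
*Then $q_k$ is a coin of cost at most $4K_0$ for every $k\le L/m$.*

*Proof* Suppose $q_k$ has cost at most $K_k\ge L$ and $q:=q_k(p_0)\le1/L$. Run $m$ copies of it in turn. If one outputs $1$, enter a single absorbing state with output $0$. If none does, run $v$ and keep its output with probability $b_k$. This realizes $q_{k+1}$, and $q_{k+1}(p_0)\le1/L$.

The behavior policy reaches each run with probability at least $(1-1/L)^m$. So the states inside the runs have ratio at most $K_k(1-1/L)^{-m}$. After $j$ copies, the absorbing state has probability at most $jK_kq$ under any policy, and at least $jq(1-1/L)^m$ under the behavior policy. Thus we may take $K_{k+1}=K_k(1-1/L)^{-m}$. Finally, $(1-1/L)^{-L}\le4$. ∎

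## C The Resolvent Bound

We use the constants (6) and (7) and the algebra $\mathcal B$ of Section 5.4.

**Lemma 9** *Let $J\ge4$ be an integer and let $q$ be a coin of cost at most $K/(2J)$. If $|\operatorname{Im}z|\ge2\pi/J$, then $q-z$ has an inverse in $\mathcal B$ of norm at most $J^2$.*

*Proof* Let $\phi=2\pi/J$ and $\omega=e^{\pm i\phi}$. Keep a register modulo $J$, which starts at $0$ with probability $1/2$ and uniformly otherwise. Add to it the outputs of $j$ runs of $q$. Each register value has behavior probability at least $1/(2J)$, so the cost is at most $K$ by Lemma 6. Outputting the real or the imaginary part of $\omega^{\text{register}}$ shows that $u=1+(\omega-1)q$ satisfies $\|u^j\|\le4$ for all $j$.

Write $z=x+iy$ and $u_z=1+(\omega-1)z$. For one choice of sign in $\omega$,
$$|u_z|^2=1+2(1-\cos\phi)(x^2+y^2-x)+2|y|\sin\phi\ge1-\phi^2/4+|y|\phi\ge1+3\phi^2/4.$$
Hence $|u_z|\ge1+\phi^2/4$, and the geometric series gives $\|(u-u_z)^{-1}\|\le16/\phi^2$. Since $u-u_z=(\omega-1)(q-z)$, the inverse of $q-z$ has norm at most $32/\phi^2\le J^2$. ∎

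**Proposition 2** *Let $\zeta=x+iy$ with $p_0+s\le x\le1$ and $|y|\ge w$. Then $p-\zeta$ has an inverse in $\mathcal B$ of norm $e^{O(L)}$, uniformly in $\zeta$.*

*Proof* If $|y|\ge2\pi/(mL)$, apply Lemma 9 with $J=mL$ to the coin $p$, whose cost is $\kappa+1$.

Otherwise $|y|\le s/(16\ell)$, by (6) and $\ell\le3L/s$. We build a coin, tailored to $\zeta$, that magnifies the imaginary part. Let $v$ be the detector with parameter $L$. It is the expectation of a $[0,1]$-valued function of $\ell$ bits, so
$$|v(\zeta)-v(x)|\le(1+2|y|)^\ell-1\le s/4\le v(x)/2.$$
Thus $s/4\le|v(\zeta)|\le2$ and $|\arg v(\zeta)|\le\pi/6$. Also $s\le|\zeta|\le2$ and $|y|/2\le|\arg\zeta|\le\pi/6$.

*The first coin.* Of the coins $v$ and $vp$, take the one whose argument at $\zeta$ is larger in modulus. Multiply it by a constant in $[0,1]$ to obtain $q_0$ with $|q_0(\zeta)|=\rho$. This is possible because $\rho\le s^2/4$. The coin $q_0$ has cost at most $(\kappa+1)L$, and $q_0(p_0)\le1/L$. Writing $\beta_k=|\arg q_k(\zeta)|$, we have
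$$\max\{|\arg v(\zeta)|,\ |y|/4\}\le\beta_0\le\pi/3.$$

*Doubling the argument.* While $\beta_k<1/5$, let $q_{k+1}=b_kv(1-q_k)^m$, with $b_k>0$ chosen so that $|q_{k+1}(\zeta)|=\rho$. Since $|1-q_k(\zeta)|^m\ge(1-\rho)^m\ge e^{-6}$, (6) gives $b_k\le1$. Using $m\rho=4$ and $\rho\le1/4$,
$$3\beta_k\le\frac{m\rho\sin\beta_k}{1+\rho}\le m\,|\arg(1-q_k(\zeta))|\le\frac{m\rho\beta_k}{1-\rho}\le6\beta_k.$$
As $|\arg v(\zeta)|\le\beta_k$, we get $2\beta_k\le\beta_{k+1}\le7\beta_k<\pi/2$.

Because $\beta_0\ge w/4$, the construction stops at some $k\le L/m$ with $1/5\le\beta_k<\pi/2$. Then $|\operatorname{Im}q_k(\zeta)|\ge\rho/6\ge2\pi/(10m)$. By Lemma 8, $q_k$ has cost at most $4(\kappa+1)L=K/(20m)$. Lemma 9 with $J=10m$ gives
$$\|(q_k-q_k(\zeta))^{-1}\|\le100m^2.$$

*Returning to $p$.* For a polynomial $h$, let $\partial h=(h-h(\zeta))/(p-\zeta)$. Then
$$(p-\zeta)^{-1}=\partial q_k\cdot(q_k-q_k(\zeta))^{-1},$$
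so it remains to bound $\|\partial q_k\|$. The absolute values of the coefficients of $v$ sum to at most $3^\ell$, and $\|\partial p^j\|\le4^j$. Hence $\|\partial v\|\le12^\ell$. The rule $\partial(gh)=h\,\partial g+g(\zeta)\,\partial h$, together with $\|1-q_j\|\le1$ and $|1-q_j(\zeta)|\le1+4/m$, gives
$$\|\partial q_0\|\le12^\ell+2,\qquad\|\partial q_{j+1}\|\le12^\ell+2me^4\|\partial q_j\|.$$
Since $\ell$ and $k$ are $O(L)$, we conclude that $\|\partial q_k\|\le e^{O(L)}$. ∎
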